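# Pool Size and Precision in Label Recovery for Reshuffled SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Random reshuffling depends on which gradient belongs to which sample, and pointwise gradient laws do not record this. Li (2026) recovers the labels of two scalar polynomial gradients of degree $d$ with error amplification $T_d(3)$, where $T_d$ is the Chebyshev polynomial. We determine what a pool of $N$ components costs.

Parity pools force an amplification of at least $(\log_2N)^d/(6N^2)$. In every dimension, $O(\log N)^d$ suffices for large $d$ if an arbitrarily small fixed fraction of labels may be discarded. If distinct components are separated, no label need be discarded. For gradients bounded and analytic on a ball of radius $R_0>1$, the optimal Hölder exponent for recovering all but a fixed fraction of the labels is $(1+o(1))\log R_0/\log\log N$.

The loss affects exits. Two strongly convex pools that agree to this precision can have finite and infinite mean exit times under momentum SGD.

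## 1 Introduction

An exit prediction for SGD is only as reliable as the description of the gradients behind it. Under iid single-sample updates, the law of the gradient at each point suffices. Under random reshuffling (RR), one must also know which values at different points come from the same sample.

Li (2026, Section 3 and Appendix A) shows that exact pointwise laws determine these labels for analytic pools, while approximate laws need not. That paper restores stability for two scalar polynomials, with constant $T_d(3)$, and does not settle whether this constant is optimal. The bound does not cover larger pools, several variables or bounded analytic classes.

We ask how far this stability extends. A label is only guaranteed to keep one partner on a fraction $1/N$ of the domain, so the Remez inequality applied pair by pair suggests an amplification like $N^d$. The right base is logarithmic in $N$.

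- **Lower bound.** The constant $T_d(3)$ is exact for two components, and the base must grow like $\log N$ (Section 3).
- **Matching upper bound.** This growth suffices to match all but a fixed fraction of labels. The corresponding Hölder exponent is determined together with its leading constant (Section 4).
- **Exits.** Labels hidden at this precision can decide whether the mean exit time is finite (Section 5).

## 2 Setting

Let $\mathcal D$ be the closed unit ball of $\mathbb R^m$, and write $\|f\|=\sup_{\mathcal D}|f|$. A pool is a list $g=(g_1,\dots,g_N)$ of maps $\mathcal D\to\mathbb R^m$. Our examples are gradients, and our upper bounds hold for arbitrary vector fields.

The distance between the pointwise laws of two pools is
$$W(g,\tilde g)=\sup_{x\in\mathcal D}\ \min_\pi\ \max_i|g_i(x)-\tilde g_{\pi(i)}(x)|,$$
where the permutation $\pi$ may depend on $x$.

Coupling two reshuffled runs by relabeling needs a single permutation. For $0\le\eta\le1/2$, let $M_\eta(g,\tilde g)$ be the least $t$ such that some $\pi$ gives $\|g_i-\tilde g_{\pi(i)}\|\le t$ for all but at most $\eta N$ indices. We study two quantities.

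- *Polynomial pools.* $C_\eta(N,d)$ is the least $C$ with $M_\eta\le CW$ for all pools of degree at most $d$.
- *Analytic pools.* Fix $R_0>1$ and consider components that extend holomorphically, with modulus at most one, to $\{z\in\mathbb C^m:|z|<R_0\}$. Then $\theta_\eta(N)$ is the supremum of the $\theta\ge0$ for which $M_\eta\le CW^\theta$ holds on this class with some $C<\infty$.

In this notation, Li's bound is $C_0(2,d)\le T_d(3)$ for $m=1$.

## 3 Parity pools hide their labels

**Theorem 1 (Lower bound).** *Let $N\ge2$, $d\ge1$, $0\le\eta\le1/2$ and $K=\lfloor\log_2N\rfloor+1$. Then*
$$C_\eta(N,d)\ge\frac{K^d}{6N^2},\qquad \theta_\eta(N)\le\frac{\log R_0}{\log(KR_0)}.$$
*For $m=1$, $C_0(2,d)=T_d(3)$.*

*Proof idea.* Cut $[-1,1]$ into $K$ intervals and take a polynomial that is tiny on each. Sort their signed sums into two pools by the parity of the signs. At any point, flipping the sign of the locally tiny polynomial exchanges the pools and barely changes any value (Appendix A).

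## 4 Entropy limits how well labels can be hidden

Parity pools use $2^{K-1}$ components to change partners $K$ times. The next theorem shows that this exponential cost cannot be avoided.

**Theorem 2 (Matching upper bound).** *Fix $m\ge1$ and $0<\eta\le1/2$, and put $c_m=1200\,m^{3/2}(2m+1)^2$.*

*(a) For every $N\ge1$ and all $d\ge d_0(N,\eta,m)$,*
$$C_\eta(N,d)\le\Big(\frac{c_m\log(2N)}{\eta}\Big)^d .$$

*(b) As $N\to\infty$,*
$$\theta_\eta(N)=(1+o(1))\,\frac{\log R_0}{\log\log N}.$$

The exponent in (b) is that of Hadamard's three-circle theorem with inner radius $1/\log N$. In this sense, unlabeled values on the whole domain are worth as much as labeled values on a window of width $1/\log N$.

*Proof idea.* After normalization, the logarithms of the pairwise differences of all $2N$ components converge to subharmonic functions that form an ultrametric at every point. Thresholding it clusters the labels.

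The entropy of the clustering, integrated over thresholds, turns out to be subharmonic too. Its total Laplacian is $O(\log N)$ and bounds how quickly clusters split. Most labels therefore stay with their clusters over a distance of order $\eta/\log N$, and we extrapolate from a window of that size (Appendices B and C).

**Separated components.** Suppose both pools come from one separated dictionary, as when coefficients are stored at finite precision. Then every label is recovered.

**Corollary 3 (Exact identification).** *Let $d\ge d_1(N,m)$. Suppose any two distinct components occurring in two pools of degree at most $d$ are at distance at least $\sigma$. If*
$$W<\sigma N^{-1}\big(2c_m\log(2N)\big)^{-d},$$
*then the pools agree up to relabeling, so all their RR exit laws coincide.*

*Proof.* Delete common components with multiplicity, and suppose something remains. At each $x$, following the optimal matching through the deleted pairs matches the remaining components within $NW$. Theorem 2(a) with $\eta=1/2$ then gives a remaining pair at distance less than $\sigma$. Its members are equal, a contradiction. ∎

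## 5 Hidden labels decide whether the mean exit time is finite

Let $m=1$ and consider
$$x_n=x_{n-1}+\beta(x_{n-1}-x_{n-2})-h\,g_{B_n}(x_{n-1}),\qquad x_0=x_{-1}=0,$$
where $g_B$ is the batch average. In each epoch, RR cuts an independent uniform permutation into consecutive batches. Put $\tau=\inf\{n\ge1:|x_n|\ge R\}$.

**Theorem 4 (Finite versus infinite means).** *Fix $0\le\beta<1$ and $(1+\sqrt\beta)^2<h<2(1+\beta)$. Let $K$ be a positive multiple of four, let $N=2^{K-1}+2$, and use batches of size $N/2$. There is $c>0$ such that, for all large $d$, two pools of degree $d$ have the following properties.*

1. *Both have mean gradient $x$, and $|g_i'-1|\le K/d$ on $[-1,1]$ for every component.*
2. *Distinct components are at distance at least $cd^{-2}$, while $W\le2d^{-2}K^{-d}$.*
3. *All iterates stay in $[-1,1]$. For every $R$ in an interval of length $cd^{-2}$, one pool has $\tau=\infty$ on every path and the other has $\mathbb E\tau<\infty$.*

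The interval of radii is at least $(c/2)K^d$ times longer than the error in the pointwise laws. The logarithmic base in Corollary 3 is therefore needed even to decide whether a mean exit time is finite.

*Proof idea.* Two extra components drive the iterate back and forth between the endpoints. Along the largest excursions, each remaining label is used at exactly one endpoint per epoch. The best allocation depends on the joint values at both endpoints, and it is strictly better for one parity (Appendix D).

## 6 Related work

**Unlabeled projections.** Splitting the vertices of a parallelepiped by parity is a classical device in discrete tomography (Bianchi and Longinetti, 1990). Cholaquidis (2026) uses a related construction to prove instability for projections with an angular gap. We apply the device to polynomials that are small on intervals.

Matoušek, Přívětivý and Škovroň (2008) and Lester and Sørensen (2026) show that nearly logarithmically many generic exact projections determine a finite multiset. Niles-Weed and Shkrob (2026) compare sliced and full Wasserstein distances, including for atomic measures, using all directions. Here the data are approximate, and the projections are point evaluations on a function space of unbounded dimension.

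**Entropy of polynomial families.** The closest upper bound is due to Brakensiek, Chen, Dhar and Zhang (2025). For list recovery of multiplicity codes, they bound the entropy of a random polynomial by the entropies of its exact jets. Their inequality suggested using entropy here. Their proof uses linear algebra over finite fields and does not address approximate agreement.

**Potential theory.** Passing to subharmonic limits follows Eremenko and Sodin (1991). For three labels, the subharmonicity in Appendix B follows from their main lemma; see Tsirelson (1997) for the related higher-dimensional result. Our argument treats any number of labels. It combines sup-convolution (Crandall, Ishii and Lions, 1992) with the link between submodularity and convexity (Lovász, 1983).

## 7 Conclusion

Recovering most labels from pointwise laws amplifies errors by $\Theta(\log N)^d$ at large degree $d$. For bounded analytic pools, the optimal Hölder exponent is asymptotic to $\log R_0/\log\log N$. Parity pools attain both rates, and momentum SGD can tell them apart.

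**Limitations.** The thresholds $d_0$ and $d_1$ come from compactness and are not explicit. Theorem 4 uses large batches and a large, though stable, step. A matching that discards labels does not by itself give an exit bracket.

We do not determine the rate for $\eta=0$ without separation. Taking $\eta=1/(2N)$ in Theorem 2(a) places that base between orders $\log N$ and $N\log N$.

---

**Guide to the appendices.** Appendix A proves Theorem 1, Appendices B and C prove Theorem 2, and Appendix D proves Theorem 4. We use these standard facts.

- **(F1)** A locally uniformly bounded sequence of plurisubharmonic (psh) functions has a subsequence converging in $L^1_{\rm loc}$ to a psh function $u$. Along it, $\limsup_\nu\max_E u^\nu\le\max_Eu$ for compact $E$. The maximum of a psh function on a ball of radius $t$ with fixed center is convex in $\log t$ (Hörmander, 1994, Chapters 3–4).
- **(F2)** Let $v$ be subharmonic and $\mu=\Delta v/2\pi$. By Jensen's formula, if $0\le v\le B$ near $\{|z|\le et\}$, then $\mu\{|z|\le t\}\le B$. If $0\le v\le B\log^+|z|+O(1)$ on $\mathbb C$, then $\mu(\mathbb C)\le B$.
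- **(F3)** A semiconvex function has a second-order expansion almost everywhere. Its distributional Hessian is this pointwise Hessian plus a nonnegative singular measure (Evans and Gariepy, 1992, Sections 6.3–6.4).
- **(F4)** A real polynomial of degree at most $d$ that is bounded by one on a fraction $\lambda$ of a cube in $\mathbb R^m$ is bounded by $(4m/\lambda)^d$ on the cube (Brudnyi and Ganzburg, 1973).

## A Parity pools

Cut $[-1,1]$ into $K$ equal intervals $I_k$, ordered from left to right, with midpoints $y_k$. Let $e_k\in\{-1,1\}$ be an endpoint farthest from $y_k$, and put
$$p_k(x)=\Big(\frac{x-y_k}{e_k-y_k}\Big)^d. \tag{1}$$
Then $\|p_k\|=p_k(e_k)=1$ and $|p_k|\le K^{-d}$ on $I_k$. Also $|p_k|\le R_0^d$ on $\{|z|<R_0\}$.

Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $[-1,1]$. For nonzero $s\in\{-1,0,1\}^K$, put $P_s=\sum_ks_k\omega_kp_k$. Evaluating at an $e_k$ with $s_k\ne0$ gives $\mathbb P(\|P_s\|<3^{-K})\le3^{-K}$. There are $3^K-1$ such $s$, so we can fix $\omega$ with $\|P_s\|\ge3^{-K}$ for all of them.

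The two pools consist of the $P_s$ with $s\in\{-1,1\}^K$ and $\prod_ks_k=1$ or $-1$, respectively. Pad both with zeros to size $N$. For $m>1$, use the gradient fields $(P_s(x_1),0,\dots,0)$.

On $I_k$, flipping $s_k$ matches the pools within $2K^{-d}$, so $W\le2K^{-d}$. Each of the $2^{K-1}>N/2$ nonzero components of one pool is at distance at least $3^{-K}$ from every component of the other. Hence $M_\eta\ge3^{-K}\ge1/(3N^2)$, which proves the first bound.

Dividing by $KR_0^d$ puts both pools in the analytic class. As $d\to\infty$, we then have $W=O((KR_0)^{-d})$ while $M_\eta$ is at least a constant times $R_0^{-d}$. This proves the second bound.

Finally, let $p=T_d(2x+1)$ and $q=T_d(2x-1)$. The pools $(0,p+q)$ and $(p,q)$ have $W=\sup\min(|p|,|q|)\le1$ and $M_0=T_d(3)$. Li's upper bound gives equality. ∎

## B An entropy bound for subharmonic ultrametrics

### B.1 Entropy of a clustering

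Give $2N$ labels the uniform law, let $H$ be the Shannon entropy of a partition, and put $\Lambda=\log(2N)$. If $\mathcal P'$ and $\mathcal P''$ refine $\mathcal P$, their common refinement satisfies
$$H(\mathcal P'\vee\mathcal P'')+H(\mathcal P)\le H(\mathcal P')+H(\mathcal P''). \tag{2}$$

Call a real symmetric array $v=(v_{ij})_{i\ne j}$ *ultrametric* if $v_{ik}\le\max(v_{ij},v_{jk})$ for distinct labels. Entries may be negative. The relation "$i=j$ or $v_{ij}\le s$" defines a partition $\mathcal P_s(v)$, whose entropy we write as $H_s(v)$. Entrywise suprema of ultrametrics are ultrametric, and $\mathcal P_s(\max(v,v'))=\mathcal P_s(v)\vee\mathcal P_s(v')$.

Let $\ell_q$ be the distinct entries of $v$, and let $w_q$ be the drop of $H_s(v)$ at $s=\ell_q$. The weights $w_q$ sum to $\Lambda$ and depend only on the ordering of the entries, including ties. Define
$$G(v)=\sum_qw_q\ell_q=s_0\Lambda+\int_{s_0}^\infty H_s(v)\,ds\qquad(s_0\le\min v).$$
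This function is monotone and satisfies $G(v+a)=G(v)+a\Lambda$, so it is Lipschitz. For nondecreasing $\phi$ applied entrywise, $G(\phi(v))=\sum_qw_q\phi(\ell_q)$.

**Proposition 5 (Convexity).** *Let $v(t)$ be ultrametric for every $t$ in an open interval. If every entry is convex in $t$, then so is $G(v(t))$.*

*Proof.* Fix $t$, and take $\kappa>0$ smaller than half of every gap between distinct entries of $v(t)$. For small $a$, the entries of $v(t\pm a)$ differ from those of $v(t)$ by less than $\kappa$.

Let $\ell$ be an entry of $v(t)$ and let $0<|s|<\kappa$. Both
$$\mathcal P'=\mathcal P_{\ell+s}(v(t+a))\quad\text{and}\quad \mathcal P''=\mathcal P_{\ell-s}(v(t-a))$$
refine $\mathcal P_\ell(v(t))$. Exclude the finitely many $s$ for which $\ell+s$ is an entry of $v(t+a)$. If $i$ and $j$ share a block in both partitions, convexity gives $v_{ij}(t)<\ell$. Thus $\mathcal P'\vee\mathcal P''$ refines $\mathcal P_{\ell-|s|}(v(t))$.

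Since $\mathcal P_\ell(v(t))=\mathcal P_{\ell+|s|}(v(t))$, inequality (2) yields
$$H_{\ell+s}(v(t+a))+H_{\ell-s}(v(t-a))\ge H_{\ell+s}(v(t))+H_{\ell-s}(v(t)).$$
Integrate over $s$ and sum over $\ell$. Outside the windows $(\ell-\kappa,\ell+\kappa)$, the three entropy profiles coincide. Hence $G(v(t+a))+G(v(t-a))\ge2G(v(t))$ for all small $a$. A continuous function with this property at every point is convex. ∎

### B.2 Clusters split slowly

Fix $0<\rho\le r$ and $\delta>0$. Let $\psi$ be the symmetric triangular probability density on $[0,\delta]$, so $\psi\le2/\delta$. With $\Psi$ its distribution function, put
$$J(v)=\int\psi(s)H_s(v)\,ds=G(\Psi(v)).$$

**Proposition 6 (Entropy gained along a segment).** *Let $u_{ij}\ge0$ be subharmonic functions that form an ultrametric at every point. Assume either*

- *(P) they are defined on $\mathbb C$ and $u_{ij}\le\log^+|z|+O(1)$, or*
- *(A) they are defined on $\{|z|<4r\}$ and $u_{ij}\le1$.*

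*Put $U_{ij}(x)=\max_{0\le y\le\rho}\,[u_{ij}(x+\mathrm iy)-\delta y/\rho]$. Then*
$$\frac1{2r}\int_{-r}^r\big[J(U(x))-J(u(x))\big]\,dx\le\frac{5\rho\Lambda}{r\delta}.$$

*Proof.* **Regularization.** Let
$$u^\alpha_{ij}(z)=\sup_\zeta\,\big[u_{ij}(\zeta)-|z-\zeta|^2/\alpha\big].$$
This array is nonnegative and ultrametric, and it obeys the same type of upper bound as $u$. Each $u^\alpha_{ij}+|z|^2/\alpha$ is convex.

Each entry is also a continuous supremum of translates of $u_{ij}$ minus constants, and is therefore subharmonic. In case (A), only shifts of length at most $\sqrt\alpha$ matter, so this holds on $\{|z|<3.9r\}$ for small $\alpha$.

As $\alpha\downarrow0$, upper semicontinuity gives $u^\alpha\downarrow u$, and maxima over compact segments converge too. Since $J$ is bounded and continuous, it suffices to treat $u^\alpha$. We drop the superscript.

**Energy.** Define $\phi$ on $[0,\infty)$ by $\phi(0)=\phi'(0)=0$, with $\phi''$ equal to one on $[0,2\delta]$, falling linearly to zero at $4\delta$, and zero afterwards. Then $0\le\phi'\le3\delta$. Writing $\phi$ as a supremum of tangent lines shows that $\phi(u_{ij})+3\delta|z|^2/\alpha$ is convex. Proposition 5, applied on every line, shows that $\Phi=G(\phi(u))$ is semiconvex.

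Partition the domain into finitely many Borel sets according to the ordering of the entries of $u$. On each set, $\Phi=\sum_qw_q\phi(\ell_q)$ with constant weights, and each $\ell_q$ is a fixed entry $u_{ij}$. At a density point of the set where all these functions have second-order expansions, the expansions of the two sides agree.

The pointwise Laplacian of $\ell_q$ is nonnegative almost everywhere. So (F3) gives, as measures,
$$\Delta\Phi\ \ge\ \mathcal E:=\sum_qw_q\,\mathbf 1_{\{\ell_q\le2\delta\}}\,|\nabla\ell_q|^2 .$$
In particular, $\Phi$ is subharmonic. We also have $0\le\Phi\le3\delta\Lambda\max_{ij}u_{ij}$. The rectangle $[-r,r]\times[0,\rho]$ lies in $\{|z|\le\sqrt2r\}$, and $e\sqrt2<3.9$. In both cases (F2) therefore gives
$$\int_{-r}^r\int_0^\rho\mathcal E\,dy\,dx\le6\pi\delta\Lambda. \tag{3}$$

**Motion along the segment.** Fix $x$ and put
$$c=\delta/\rho,\qquad v(y)=u(x+\mathrm iy)-cy,\qquad V(y)=\max_{0\le t\le y}v(t).$$
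Both paths are Lipschitz, with $V(0)=u(x)$ and $V(\rho)=U(x)$.

At almost every $y$, all entries of $v$ are differentiable and equal entries have equal derivatives. For small $t>0$, the array $\tilde v=v(y)+t\,(v'(y))_+$ then has the same ordering as $v(y)$, so it is ultrametric. Moreover,
$$V(y+t)=\max(V(y),\tilde v)+o(t).$$
Both $V(y)$ and $\tilde v$ dominate $v(y)$. Applying (2) at every threshold gives
$$J(V(y+t))-J(V(y))\le J(\tilde v)-J(v(y))+o(t).$$
Consequently, for almost every $(x,y)$,
$$\frac{d}{dy}J(V(y))\le\sum_qw_q\,\psi(\ell_q-cy)\,(\partial_y\ell_q-c)_+\le\frac2\delta\cdot\frac{\mathcal E}{4c}.$$
The last step uses $(a-c)_+\le a^2/(4c)$, and the fact that $\psi(\ell_q-cy)\ne0$ forces $\ell_q\le2\delta$.

Integrating and using (3) bounds the required average by $3\pi\rho\Lambda/(2r\delta)$, and $3\pi/2<5$. ∎

## C From entropy to a matching

Choose parameters
$$0<r\le\frac1{4\sqrt m},\qquad 0<\delta\le\frac1{2m+1},\qquad \rho=\frac{\eta r\delta}{10m\Lambda},$$
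and put $Q=[-r,r]^m$. The polydisc $\{|z_l|<4r\}$ lies in the complex unit ball.

Fix $N$ and consider any sequence of pairs of pools, indexed by $\nu$, with $W\le\epsilon_\nu$ and $\epsilon_\nu>0$. There are two cases.

- **(P)** The pools have degree at most $d_\nu\to\infty$. Put $T_\nu=d_\nu$.
- **(A)** The pools belong to the analytic class and $\epsilon_\nu\to0$. Put $T_\nu=\log(2/\epsilon_\nu)$.

We construct a good matching along a subsequence, passing to further subsequences freely. List all $2N$ components as $f_i^\nu$ and define the psh functions
$$u^\nu_{ij}=T_\nu^{-1}\log^+\big(|f_i^\nu-f_j^\nu|/\epsilon_\nu\big).$$
They satisfy the ultrametric inequality up to an additive $T_\nu^{-1}\log2$.

### C.1 The limiting ultrametric

We may assume that each $\sup_{|z|\le1}u_{ij}^\nu$ is bounded or tends to infinity. Call $i$ and $j$ *linked* in the first case. Linkage is transitive.

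In case (A), all pairs are linked and $u_{ij}^\nu\le1$. In case (P), the degree bound gives $u_{ij}^\nu\le B+\log^+|z|$ for linked pairs, with $B$ independent of $\nu$.

By (F1), linked entries converge in $L^1_{\rm loc}$ to psh functions $u_{ij}\ge0$ with the same bounds. The ultrametric inequality holds almost everywhere. It then holds everywhere, because both sides are psh and so are limits of their ball averages.

For every unlinked pair, define $u_{ij}$ as $2$ plus the maximum of zero and all linked entries. The full array is psh and ultrametric, and it keeps the growth bound.

### C.2 Clusters at real points are balanced

We first show that linked entries also converge in $L^1(Q)$. Let $0\le v\le B$ be subharmonic on $\{|z|<4r\}$, with Riesz measure $\mu$. Let $A_tv$ be its average over discs of radius $t\le r/4$. Jensen's formula gives
$$0\le A_tv(x)-v(x)\le\int\log^+\frac{t}{|x-w|}\,d\mu(w).$$
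The integral of the right side over $[-r,r]$ is at most $2t\,\mu\{|w|\le5r/4\}$. By (F2) this is at most $2tB$.

Apply this estimate to one coordinate at a time. The polydisc averages of $u_{ij}^\nu$ and $u_{ij}$ are then within $O(t)$ of these functions in $L^1(Q)$, uniformly in $\nu$. For fixed $t$, the averages converge boundedly as $\nu\to\infty$. This proves convergence in $L^1(Q)$, and we may assume convergence almost everywhere on $Q$.

For an unlinked pair, the set $\{x\in Q:|f_i^\nu-f_j^\nu|\le\epsilon_\nu\}$ has measure tending to zero. Otherwise (F4), followed by the Bernstein–Walsh growth bound in each variable, would bound $u^\nu_{ij}$ on the unit ball along a subsequence. We may assume these measures are summable.

At each $x\in Q$, some one permutation matches the pools within $\epsilon_\nu$ for infinitely many $\nu$. For almost every $x$, its pairs are therefore linked and satisfy $u_{ij}(x)=0$. At such points, every block of $\mathcal P_s(u(x))$ with $s\ge0$ is *balanced*: it contains equally many labels from each pool.

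### C.3 One matching on a small cube

Put $u^{(0)}=u$ and
$$u^{(l)}(z)=\max_{y\in[0,\rho]^l}\Big[u\big(z+\mathrm i(y,0)\big)-\frac\delta\rho(y_1+\dots+y_l)\Big].$$
Fix all coordinates except $z_l$ in $[-r,r]$. The entries of $u^{(l-1)}$ are upper semicontinuous suprema of subharmonic functions of $z_l$, hence subharmonic. They satisfy the hypotheses of Proposition 6. Summing its conclusion over $l$ gives
$$\frac1{|Q|}\int_Q\int\psi(s)\big[H_s(u^{(m)}(x))-H_s(u(x))\big]\,ds\,dx\le\frac{5m\rho\Lambda}{r\delta}=\frac\eta2 .$$

Choose $x\in Q$ and $s\in[0,\delta]$ such that the bracket is at most $\eta/2$ and $\mathcal P=\mathcal P_s(u(x))$ is balanced. The partition $\mathcal P'=\mathcal P_s(u^{(m)}(x))$ refines $\mathcal P$, and the bracket is its conditional entropy given $\mathcal P$.

In each block of $\mathcal P$, keep a largest block of $\mathcal P'$ and discard the other labels. A law with largest atom $p$ has entropy at least $-\log p\ge1-p$. So at most $2N\cdot\eta/2=\eta N$ labels are discarded.

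Since $\mathcal P$ is balanced, the kept blocks contain at least $(1-\eta)N$ disjoint pairs with one member from each pool. Each such pair has $u^{(m)}_{ij}(x)\le\delta$. It is therefore linked, and
$$u_{ij}(x+\mathrm iy)\le(m+1)\delta\qquad\text{for all } y\in[0,\rho]^m. \tag{4}$$

### C.4 Extrapolation

Let $\gamma_l$ be the Green function, with pole at infinity, of the complement of the segment $[x_l,x_l+\mathrm i\rho]$. Its sublevel set $\{\gamma_l\le a\}$ is an ellipse with semi-axes $(\rho/2)\cosh a$ and $(\rho/2)\sinh a$.

Starting from (4), apply the maximum principle in each variable in turn. This gives
$$u_{ij}(z)\le(m+1)\delta+\sum_l\gamma_l(z_l)\qquad\text{whenever all }\gamma_l(z_l)\le1 .$$
Case (A) uses $u_{ij}\le1$ on the ellipse $\gamma_l=1$, and case (P) uses the growth bound at infinity.

Put
$$z_*=x+\mathrm i(\rho/2,\dots,\rho/2),\quad t_0=\delta\rho/2,\quad \delta'=(2m+1)\delta,\quad r'=2r\sqrt m .$$
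Then $u_{ij}\le\delta'$ on the ball of radius $t_0$ about $z_*$, and $|z_*|\le r'\le1/2$.

**Proof of Theorem 2(a).** Take $r=1/(4\sqrt m)$ and $\delta=1/(2m+1)$. The maximum of $u_{ij}$ on the ball of radius $t$ about $z_*$ is convex in $\log t$. The growth bound makes its slope at most one. Hence $u_{ij}\le1+\log(2/t_0)$ on $\mathcal D$.

By (F1), for large $\nu$ all matched pairs satisfy
$$\|f_i^\nu-f_j^\nu\|\le(2e^2/t_0)^{d_\nu}\epsilon_\nu\le(c_m\Lambda/\eta)^{d_\nu}\epsilon_\nu .$$
If (a) failed for infinitely many $d$, a sequence of counterexamples would contradict this inequality. ∎

**Proof of Theorem 2(b).** Take $r$ and $\delta$ small enough that $\delta'<1$ and $1+r'<R_0-r'$. Convexity in $\log t$ between the radii $t_0$ and $R_0-r'$ gives $u_{ij}\le1-\theta$ on $\mathcal D$, where
$$\theta=(1-\delta')\,\frac{\log\big((R_0-r')/(1+r')\big)}{\log\big((R_0-r')/t_0\big)} .$$
For $0<\theta'<\theta$, (F1) gives $M_\eta\le2\epsilon_\nu^{\theta'}$ along the subsequence.

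Suppose no bound $M_\eta\le CW^{\theta'}$ held. We could then choose pools with $M_\eta/\epsilon_\nu^{\theta'}\to\infty$. Since $M_\eta\le2$, this forces $\epsilon_\nu\to0$, so the sequence falls under case (A), a contradiction. Hence $\theta_\eta(N)\ge\theta$.

For fixed $r$ and $\delta$, we have $\log(1/t_0)=\log\log N+O(1)$. Letting $N\to\infty$ and then $r,\delta\to0$ gives
$$\liminf_{N\to\infty}\theta_\eta(N)\log\log N\ge\log R_0 .$$
Theorem 1 supplies the matching upper limit. ∎

## D Finite and infinite mean exit times

**The pools.** The condition on $h$ gives numbers $0\le\lambda_2<\lambda_1<1$ with sum $h-1-\beta$ and product $\beta$. Put
$$a_j=h\sum_{i=0}^j\lambda_1^i\lambda_2^{j-i},\qquad S=\sum_{j\ge0}a_j,\qquad \ell=1-KSd^{-2},\qquad b=N/2 .$$
Then $a_j>0$ and $a_{j+i}\ge\lambda_1^ia_j$.

With $p_k$ from (1), let $P_s=\sum_ks_kp_k$ for $s\in\{-1,1\}^K$. Pool $\pm$ contains the gradients $x-d^{-2}P_s(x)$ with $\prod_ks_k=\pm1$. Both pools also contain two *drivers*, $x-b\ell/S$ and $x+b\ell/S$.

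Each parity class is invariant under $s\mapsto-s$, so the mean gradient is $x$. On $[-1,1]$ we have $|P_s|\le K$ and $|P_s'|\le Kd$. This proves property 1. Flipping one sign gives $W\le2d^{-2}K^{-d}$.

For the separation, evaluate at $\pm(1-t/d)$ with fixed $t\ge0$. There $p_k$ tends to $\exp(-t/(1+|y_k|))$ if $e_k=\pm1$, and to zero otherwise. The exponentials belonging to one endpoint are linearly independent. So the norms $\|P_s-P_{s'}\|$ with $s\ne s'$ stay bounded away from zero, which proves property 2.

**The iterates.** A batch gradient is $x-\kappa_B-d^{-2}P_B(x)$, where $\kappa_B\in\{0,\pm\ell/S\}$ and $P_B=b^{-1}\sum_{s\in B}P_s$. Write $\kappa_n=\kappa_{B_n}$, with $\kappa_n=0$ for $n\le0$. Solving the recursion gives
$$x_n=\bar x_n+d^{-2}\sum_{j<n}(-1)^ja_jP_{B_{n-j}}(x_{n-j-1}),\qquad \bar x_n=\sum_{j\ge0}(-1)^ja_j\kappa_{n-j}. \tag{5}$$
By induction, $|x_n-\bar x_n|\le KSd^{-2}$ and $|x_n|\le1$.

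**An allocation problem.** As $d\to\infty$, the values $P_s(1)$ and $P_s(-1)$ tend to
$$\xi_s=\sum_{k\le K/2}s_k\qquad\text{and}\qquad\zeta_s=\sum_{k>K/2}s_k,$$
respectively. Write $P^\infty_B(\pm1)$ for the resulting limits of $P_B(\pm1)$.

An *alternating history* of sign $\sigma\in\{-1,1\}$ is a sequence of batches $B^{(0)},B^{(1)},\dots$, listed backwards in time, with $\kappa_{B^{(j)}}=\sigma(-1)^j\ell/S$. To respect epochs, we require $B^{(j)}$ and $B^{(j+1)}$ to be complementary for all even $j$, or for all odd $j$. Let $\Gamma_\pm$ be the maximum, over both signs and all such histories in pool $\pm$, of
$$\sigma\sum_{j\ge0}(-1)^ja_jP^\infty_{B^{(j)}}\big(\sigma(-1)^{j+1}\big).$$

Each batch contains one driver and an arbitrary half of the labels $s$. Complementary batches have opposite $P_B$. The best half for a symmetric list of numbers collects half the sum of their absolute values. Optimizing each epoch separately therefore gives
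$$\Gamma_\pm=\frac{2^{K-2}}b\max\Big\{\sum_{j\text{ even}}E_\pm(j),\ \ a_0\,\mathbb E|\xi|+\sum_{j\text{ odd}}E_\pm(j)\Big\},$$
where $E_\pm(j)=\mathbb E_\pm|a_j\xi+a_{j+1}\zeta|$ and $\mathbb E_\pm$ averages over a parity class. We used that $\xi$ and $\zeta$ are exchangeable within each class, and that their marginal law is the same in both classes.

Now use $|a|=\frac2\pi\int_0^\infty(1-\cos at)\,t^{-2}dt$ and average against $\prod_ks_k$ over the whole cube. Since four divides $K$,
$$E_-(j)-E_+(j)=\frac4\pi\int_0^\infty\frac{\sin^{K/2}(a_jt)\,\sin^{K/2}(a_{j+1}t)}{t^2}\,dt>0 .$$
Thus $\Gamma_->\Gamma_+\ge0$, and neither number depends on $d$.

**Pool $+$ has a bounded reach.** Suppose $\sigma x_n\ge\ell$ on some path. Then
$$\sum_{j\ge0}a_j\big(\ell/S-\sigma(-1)^j\kappa_{n-j}\big)=\ell-\sigma\bar x_n\le KSd^{-2}.$$
Each term is either zero or at least $a_j\ell/S$. Fix an integer $L$. For large $d$, the terms with $j\le L$ must vanish, so the last $L+1$ batches begin an alternating history.

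Using $a_{j+i}\ge\lambda_1^ia_j$ in the same sum gives
$$0\le\ell-\sigma(-1)^i\bar x_{n-i}\le\lambda_1^{-i}KSd^{-2}.$$
Hence $x_{n-i}=\sigma(-1)^i+O_L(d^{-2})$ for $i\le L+1$. Since $|P_s'|\le Kd$, equation (5) yields
$$\sigma x_n\le\ell+d^{-2}\Big(\Gamma_++2K\sum_{j>L}a_j+o(1)\Big),$$
uniformly over paths and times. As $L$ is arbitrary, every path of pool $+$ satisfies $\sup_n|x_n|\le\ell+d^{-2}(\Gamma_++o(1))$.

**Pool $-$ reaches further.** Take an optimal alternating history of pool $-$. Choose $n_0$ with $\sum_{j\ge n_0/2}a_j\le d^{-3}$ and such that $B^{(n_0-1)}$ opens an epoch. Starting at any epoch boundary, apply $B^{(n_0-1)},\dots,B^{(0)}$, ending at time $n$.

Whatever happened earlier, $\bar x_{n-i}=\sigma(-1)^i\ell+O(d^{-3})$ for $i\le n_0/2$. Equation (5) then gives $|x_n|\ge\ell+d^{-2}(\Gamma_--o(1))$.

**The interval of radii.** Let $R=\ell+d^{-2}\gamma$, with $\gamma$ in the middle third of $[\Gamma_+,\Gamma_-]$. For large $d$, pool $+$ never reaches $R$.

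In pool $-$, the batch sequence above forces exit. It has a fixed probability $q>0$ in each successive block of $n_0$ epochs, independently of the past. Therefore $\mathbb E\tau\le2n_0/q<\infty$, which proves property 3. ∎
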